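# Sharp convergence thresholds for a modified parameter of the Dai–Liao conjugacy condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alhawarat et al. proposed a Dai–Liao type conjugate gradient method, AZHS, and stated that it converges globally under the strong Wolfe line search with $\sigma<1/2$. We show that this statement is false, even for convex quadratics, and replace it by sharp theorems. The method converges on all uniformly convex functions of modulus $m$ if and only if $m\ge\sigma/(1-\sigma)$, and it does so linearly when the inequality is strict. For general functions, the unchanged formula converges under a weak Wolfe search with two further acceptance tests, and the constant in neither test can be improved. As an application, we extend the convergence theorem of Dai and Liao from bounded parameters to parameters $t_k=o(1/\alpha_{k-1})$, without a Lipschitz gradient or the strong Wolfe condition. This growth rate is optimal.

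## 1- Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$. A conjugate gradient (CG) method for minimizing $f$ has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Given $0<\delta<\sigma<1$, the weak Wolfe–Powell (WWP) conditions are

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{2}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k.\tag{3}$$

The strong Wolfe–Powell (SWP) conditions also require $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. Sufficient descent means that $g_k^Td_k\le-c\|g_k\|^2$ for a constant $c>0$.

Powell [3] showed that the Hestenes–Stiefel parameter [2], $\beta_k^{HS}=g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}$, can cycle on a non-convex function. Diao [13] recently gave counterexamples, with unbounded level sets, for all Wolfe constants. Gilbert and Nocedal [4] proved convergence for sufficient descent methods that have $\beta_k\ge0$ and their Property (\*). Some negative values of $\beta_k$ are harmless [6], but Dai et al. [5] showed that a fixed negative lower bound cannot replace zero.

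From the conjugacy condition $d_k^Ty_{k-1}=-t_kg_k^Ts_{k-1}$, with $t_k\ge0$, Dai and Liao [7] obtained

$$\beta_k^{DL}=\beta_k^{HS}-t_k\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DL+}=\max\{\beta_k^{HS},0\}-t_k\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

They assumed a constant $t_k$, a bounded level set, a Lipschitz gradient and SWP steps. They proved that DL with descent directions converges on uniformly convex functions, and that DL+ with sufficient descent converges on general functions. Their argument extends to bounded $t_k$, such as the choice $\|y_{k-1}\|/\|s_{k-1}\|$ of Babaie-Kafaki and Ghanbari [10]; see [8, 9] for the state of the subject.

Hager and Zhang [11] and Dai and Kou [12] use possibly unbounded parameters of order $\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$. They truncate $\beta_k$ so that its negative part is $O(1/\|d_{k-1}\|)$ while the gradient stays away from zero. Li, Ni and Zhang [14] treat non-Lipschitz gradients by means of a modified CG formula.

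Alhawarat et al. [1] introduced the parameter $\beta_k^{AZHS}$ recalled in Section 2, in which $t_k$ contains the reciprocal of the step length. Their Theorems 3.3 and 3.6 assert that $\liminf\|g_k\|=0$ under SWP, for uniformly convex and for general functions respectively. Their descent theorem requires $\sigma<1/2$, and their analysis takes a Lipschitz constant $L>1$. For every $0<\delta<\sigma<1/2$ we prove the following.

1. **Uniformly convex functions** (Theorems 3.3 and 4.1). If the modulus satisfies $m\ge\sigma/(1-\sigma)$, then AZHS converges for all SWP steps, and linearly if the inequality is strict. If $m<\sigma/(1-\sigma)$, it can fail on every quadratic whose Hessian has least eigenvalue $m$ and is not a multiple of the identity.
2. **General functions** (Theorems 3.4, 4.1 and 4.2). AZHS converges under WWP, for any $L$, if two computable conditions hold. Neither condition can be dropped, and neither constant in them can be improved.
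3. **The Dai–Liao method** (Corollary 5.1). DL+ with sufficient descent converges under WWP on every $C^1$ function with bounded level set if $t_k=o(1/\alpha_{k-1})$. It can fail if $t_k=c/\alpha_{k-1}$, or if $t_k\ge c\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$, for any $c>0$.

## 2- The CG formula and its motivation

Put $\mu_k=\|s_{k-1}\|/\|y_{k-1}\|$ and $z_+=\max\{z,0\}$. The parameter of [1] is

$$\beta_k^{AZHS}=\frac{\big(\|g_k\|^2-\mu_k|g_k^Tg_{k-1}|\big)_+}{d_{k-1}^Ty_{k-1}}-\frac{\mu_k}{\alpha_{k-1}}\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{4}$$

Equation (11) of [1] prints $\alpha_k$ in place of $\alpha_{k-1}$. That step is not yet known when $d_k$ is formed, so we follow the proofs of Theorems 3.1 and 3.3 in [1], which use $\alpha_{k-1}$.

To treat the three methods together, define

$$G_k=\|g_k\|^2,\quad r_k=-g_k^Td_k,\quad l_k=\frac{g_k^Td_{k-1}}{r_{k-1}},\quad \tau_k=t_k\alpha_{k-1},\quad p_k=\tau_kl_k .$$

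Condition (3) gives $l_k\ge-\sigma$, and SWP gives $|l_k|\le\sigma$. Since $d_{k-1}^Ty_{k-1}=(1+l_k)r_{k-1}$, each method has the form

$$\beta_k=\frac{a_k/r_{k-1}-p_k}{1+l_k}.\tag{5}$$

Here $a_k=g_k^Ty_{k-1}$ for DL and $a_k=(g_k^Ty_{k-1})_+$ for DL+. For AZHS, $a_k=(G_k-\mu_k|g_k^Tg_{k-1}|)_+$ and $\tau_k=\mu_k$. From (1) we get

$$r_k=G_k-l_k\beta_kr_{k-1}=G_k-\frac{l_ka_k}{1+l_k}+\frac{\tau_kl_k^2r_{k-1}}{1+l_k},\tag{6}$$

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2r_k-G_k.\tag{7}$$

For bounded $t_k$, the term $p_k/(1+l_k)$ in (5) vanishes as the step length tends to zero. In (4) it need not vanish. A step that stops short can then magnify the previous direction, and a step that overshoots can reverse it. The following conditions control these two effects:

$$\liminf_{k\to\infty}p_k>-(1-\sigma),\tag{8}$$

$$\liminf_{k\to\infty}\beta_k\ge0.\tag{9}$$

Both can be enforced in the line search, in the spirit of Grippo and Lucidi [15]. Call $\alpha_k$ a *refined WWP step* if it satisfies (3) and $f(x_k+\alpha_kd_k)\le f(x_k+\hat\alpha_kd_k)$ for some WWP step $\hat\alpha_k$. Every WWP step is a refined WWP step.

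**Algorithm 1**

**Step 1.** Choose $x_1$, $0<\delta<\sigma<1/2$, $q\in(0,1)$ and positive numbers $\eta_k\to0$. Put $d_1=-g_1$ and $k=1$.

**Step 2.** Stop if $g_k=0$. Otherwise find a WWP step $\hat\alpha_k$.

**Step 3.** Accept $\alpha_k=\hat\alpha_k$ if it gives $p_{k+1}\ge-q(1-\sigma)$ and $\beta_{k+1}^{AZHS}\ge-\eta_k$. Otherwise continue to a refined WWP step that passes both tests.

**Step 4.** Form $x_{k+1}$ and $d_{k+1}$ from (1) and (4), increase $k$, and return to Step 2.

Step 3 is feasible when the level set is bounded, because a minimizer of $f$ on the ray gives $p_{k+1}=0$ and $\beta_{k+1}\ge0$. A rejected $\hat\alpha_k$ is therefore not such a minimizer. By continuity, a whole interval around the minimizer is then acceptable.

## 3- Convergence analysis of $\beta_k^{AZHS}$

**Assumption 1**

**A.** The function $f$ is $C^1$, and $\Phi=\{x:f(x)\le f(x_1)\}$ is bounded.

**B.** There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Phi$.

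Under A, the gradient is bounded and uniformly continuous on $\Phi$. Under B, $\mu_k\ge1/L$.

We consider infinite runs with $g_k\ne0$. A run *stalls* if $\inf_k\|g_k\|>0$; otherwise $\liminf\|g_k\|=0$. The letter $C$ denotes constants independent of $k$. We shall use the elementary inequality

$$\Big\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|}\qquad(u,v\ne0).\tag{10}$$

The first result extends [1, Theorem 3.1] to all $\sigma<1$ and to weak Wolfe steps.

**Theorem 3.1.** Let the steps of AZHS satisfy (3), with $\sigma\in(0,1)$. Then $r_k\ge G_k/(1+(l_k)_+)>0$ for $k\geq2$. In particular, $r_k\ge G_k/(1+\sigma)$ under SWP. If $\mu_k\ge1/L$ for all $k$, then also

$$r_k\ge\frac{\min_{j\le k}G_j}{1+L/4}.$$

**Proof.** We use induction, starting from $r_1=G_1$. Since $0\le a_k\le G_k$, identity (6) gives $r_k\ge G_k$ if $l_k\le0$, and

$$(1+l_k)r_k\ge G_k+\mu_kl_k^2r_{k-1}\quad\text{if } l_k>0.$$

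This proves the first bound. Let $\rho=\min_{j\le k}G_j/(1+L/4)$. By induction $r_{k-1}\ge\rho$, so the right side above is at least $\rho(1+L/4+l_k^2/L)\ge\rho(1+l_k)$. ∎

**Lemma 3.1.** Let Assumption 1A hold. Consider any method (1) with refined WWP steps and $\inf r_k>0$. Then $\|d_k\|\to\infty$ and $\alpha_k\to0$.

**Proof.** By (2), $\sum\hat\alpha_kr_k<\infty$, so $\hat\alpha_k\to0$. By (3),

$$(1-\sigma)r_k\le\|g(x_k+\hat\alpha_kd_k)-g_k\|\,\|d_k\|.$$

Along a subsequence with bounded $d_k$, the right side would tend to zero. Hence $\|d_k\|\to\infty$, and $\alpha_k\le\operatorname{diam}\Phi/\|d_k\|\to0$. ∎

This lemma locates a gap in [1]. The bounds in Theorem 3.3 and Lemma 3.5 there contain $1/\alpha_{k-1}$, which is unbounded on every stalled run.

The key estimate comes next. Its weight is a truncated form of the normalization $\|d_k\|/r_k$ used by Dai and Yuan [16]. Put

$$\nu_k=\min\{1,\mu_k\},\quad \nu=\min\{1,1/L\},\quad \pi_k=\max\{0,-p_k,-\beta_k\},\quad \varepsilon_k=\frac{(\|g_k\|+\|g_{k-1}\|)\|y_{k-1}\|}{r_{k-1}}.$$

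If $a_k\ge0$, then $\beta_k<0$ forces $l_k>0$. In that case (3) and (5) give

$$\pi_k\le|p_k|,\qquad(1-\sigma)|\beta_k|\le B_k:=a_k/r_{k-1}+\pi_k,\tag{11}$$

and the same inequalities hold when $a_k\ge0$ and $\beta_k\ge0$.

**Lemma 3.2.** Let Assumption 1 hold, and consider AZHS with refined WWP steps. Fix $\phi\ge1-\sigma$ and put $\varphi_k=\max\{\phi,G_k/r_k\}$. If $\pi_k\le q\nu_k\phi$ for some $k\ge2$ and $q\in(0,1)$, then

$$|\beta_k|\max\{1-\sigma,\,G_k/r_k\}\le\theta(q)\varphi_{k-1}+2\varepsilon_k,\qquad\theta(q)=1-(1-\sigma)(1-q)\nu.\tag{12}$$

**Proof.** Let $h=G_k/r_{k-1}$, so that $h\le\varphi_{k-1}+\varepsilon_k$. We have

$$a_k\le(G_k-\nu_kg_k^Tg_{k-1})_+\le(1-\nu_k)G_k+\|g_k\|\|y_{k-1}\|.$$

Therefore

$$B_k\le(1-\nu_k)h+\varepsilon_k+q\nu_k\varphi_{k-1}\le\big(1-(1-q)\nu\big)\varphi_{k-1}+2\varepsilon_k.\tag{13}$$

By (11), it remains to bound $|\beta_k|G_k/r_k$.

**Case 1:** $\beta_k\le0$. Then $r_k\ge G_k$ by (6), so $|\beta_k|G_k/r_k\le\pi_k\le B_k$.

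**Case 2:** $\beta_k>0$ and $l_k\ge0$. Theorem 3.1 and (5) give $\beta_kG_k/r_k\le(1+l_k)\beta_k\le B_k$.

**Case 3:** $\beta_k>0$ and $l_k<0$. Now $\beta_k=B_k/(1-|l_k|)$. By (6) and the inequality between weighted harmonic and arithmetic means,

$$\frac{\beta_kG_k}{r_k}=\Big(\frac{1-|l_k|}{B_k}+\frac{|l_k|}{h}\Big)^{-1}\le(1-|l_k|)B_k+|l_k|h.$$

Inserting (13), $h\le\varphi_{k-1}+\varepsilon_k$ and $|l_k|\le\sigma$ gives (12). ∎

When $\phi=1-\sigma$, the left side of (12) equals $|\beta_k|\varphi_k$.

### *3.1 Global convergence properties for convex functions*

**Theorem 3.2.** Let $f$ be convex and satisfy Assumption 1A, and let the steps satisfy SWP. Consider either DL or DL+ with descent directions, or AZHS with Assumption 1B and $\sigma<1/2$. If

$$\limsup_{k\to\infty}|p_k|<1-\sigma,\tag{14}$$

then $f(x_k)\to\min f$ and $g_k\to0$.

**Proof.** We first show that $y_k\to0$. By SWP, $0\le s_k^Ty_k\le(1+\sigma)\alpha_kr_k\to0$. If $(x,x')$ is a cluster point of $(x_k,x_{k+1})$, then $(g(x')-g(x))^T(x'-x)=0$. Convexity now gives $f(x')=f(x)+g(x)^T(x'-x)$. Thus $x'$ minimizes $z\mapsto f(z)-g(x)^Tz$, and so $g(x')=g(x)$. Compactness yields $y_k\to0$.

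Suppose that the run stalls. For DL and DL+, (6) gives $r_k\ge G_k-\frac{\sigma}{1-\sigma}\|g_k\|\|y_{k-1}\|$. For AZHS, Theorem 3.1 applies. In both cases $\inf r_k>0$, and hence $\varepsilon_k\to0$.

For DL and DL+, (5) gives $|\beta_k|\le(|p_k|+\varepsilon_k)/(1-\sigma)$, and we set $\varphi_k=1$. For AZHS, (14) and $|p_k|\le\sigma\mu_k$ give $|p_k|\le q(1-\sigma)\nu_k$ for some $q<1$ and all large $k$. We then apply Lemma 3.2 with $\phi=1-\sigma$. In both cases there is $\theta<1$ such that, for large $k$,

$$\varphi_k\|d_k\|\le\theta\varphi_{k-1}\|d_{k-1}\|+C.$$

So $d_k$ is bounded, contrary to Lemma 3.1.

Some cluster point of $x_k$ is therefore stationary, and hence a minimizer. Since $f(x_k)$ decreases, it tends to $\min f$. Every cluster point is then a minimizer, so $g_k\to0$. ∎

We say that $f$ is uniformly convex with modulus $m>0$ if $(g(x)-g(x'))^T(x-x')\ge m\|x-x'\|^2$ for all $x,x'$. The next theorem concerns the method of [1] with no additional test.

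**Theorem 3.3.** Let $f$ satisfy Assumption 1 and be uniformly convex with modulus $m$ and minimizer $x_*$. Consider AZHS with SWP steps and $\sigma<1/2$. If $m\ge\sigma/(1-\sigma)$, then $x_k\to x_*$. If $m>\sigma/(1-\sigma)$, then $\|x_k-x_*\|\le C\rho^k$, where $\rho<1$ depends only on $m,L,\delta,\sigma$.

**Proof.** Since $\mu_k\le1/m$,

$$\pi_k\le|p_k|\le\sigma\mu_k\le q(1-\sigma)\nu_k,\qquad q=\frac{\sigma}{(1-\sigma)\min\{1,m\}}\le1.\tag{15}$$

From $(1-\sigma)r_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$ and (2) we obtain the estimate of Zoutendijk [17]:

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma)}{L}\frac{r_k^2}{\|d_k\|^2}.\tag{16}$$

**Case 1:** $m>\sigma/(1-\sigma)$, so that $q<1$. Take $\phi=1-\sigma$, $\theta=\theta(q)$, $U_k=\varphi_k\|d_k\|$ and $E_k=(f(x_k)-f(x_*))^{1/2}$. Then $1-\sigma\le\varphi_k\le1+\sigma$, the sequence $E_k$ decreases, and

$$\sqrt{2m}\,E_k\le\|g_k\|\le L\|x_k-x_*\|\le L\sqrt{2/m}\,E_k.$$

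We also have $m\alpha_k\|d_k\|^2\le d_k^Ty_k\le(1+\sigma)r_k$, whence $\|y_k\|\|d_k\|/r_k\le(1+\sigma)L/m$. This bounds $\varepsilon_{k+1}\|d_k\|$ by a multiple of $E_k$. Lemma 3.2, Theorem 3.1 and (16) now give

$$U_{k+1}\le\theta U_k+C_1E_k,\qquad E_{k+1}^2\le E_k^2-C_2E_k^4/U_k^2,$$

with positive constants $C_1,C_2$ depending only on $m,L,\delta,\sigma$.

Put $M=2C_1/(1-\theta)$ and $H_k=\max\{U_k,ME_k\}$. Then $U_{k+1}\le\frac{1+\theta}2H_k$. If $ME_k\le H_k/2$, then $ME_{k+1}\le H_k/2$. Otherwise $U_k<2ME_k$, and so $E_{k+1}^2\le(1-C_2/(4M^2))E_k^2$. Hence $H_{k+1}\le\rho H_k$ for a fixed $\rho<1$, which proves the rate.

**Case 2:** $m=\sigma/(1-\sigma)$, so that $m<1$. As in Theorem 3.2, it suffices to exclude a stalled run, and on such a run $y_k\to0$, $\inf r_k>0$ and $\varepsilon_k\to0$. Fix $\mu_0\in(1,1/m)$, put $q_0=m\mu_0<1$, and choose

$$1-\sigma<\phi<(1-\sigma)/\theta(q_0).$$

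We claim that $|\beta_k|\varphi_k\le\varphi_{k-1}$ for large $k$. By (15), Lemma 3.2 applies with $(1-\sigma)/\phi<1$ in place of $q$. It gives $|\beta_k|G_k/r_k\le\varphi_{k-1}$ for large $k$. It remains to prove $|\beta_k|\phi\le\varphi_{k-1}$.

- If $\mu_k\le\mu_0$, then $\pi_k\le\sigma\mu_0\nu_k\le q_0\nu_k\phi$. Lemma 3.2 gives $(1-\sigma)|\beta_k|\le\theta(q_0)\varphi_{k-1}+2\varepsilon_k$. By the choice of $\phi$, this suffices for large $k$.
- If $\mu_k>\mu_0$ and $k$ is large, then $a_k=0$, because $g_k^Tg_{k-1}/G_k\to1$. Thus $|\beta_k|\le|p_k|/(1-\sigma)\le1$, which again suffices.

By (6) and (15), $r_k\le G_k/(1-\sigma)+\sigma r_{k-1}$, so $r_k$ is bounded. The claim and (7) give

$$\varphi_k^2\|d_k\|^2\le\varphi_{k-1}^2\|d_{k-1}\|^2+C.$$

Hence $\|d_k\|^2=O(k)$ and $\sum r_k^2/\|d_k\|^2=\infty$, contrary to (16). ∎

### *3.2 Global convergence with the WWP line search for general functions*

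On a stalled run, Property (\*) of [4] provides $b>1$ and $\lambda>0$ such that $|\beta_k|\le b$ always, and $|\beta_k|\le1/(2b)$ when $\|s_{k-1}\|\le\lambda$. It implies the following weaker property, with $\varphi_k=1$, $\theta=1/2$ and $C=b/\lambda$.

**Property (\*\*).** There are $\theta<1$ and weights $\varphi_k$, lying in a compact subset of $(0,\infty)$, such that for all large $k$,

$$|\beta_k|\varphi_k\le\big(\theta+C\|s_{k-1}\|+C\|y_{k-1}\|\big)\varphi_{k-1}.$$

The next lemma extends the theorem of Gilbert and Nocedal. The idea of counting long steps along an almost straight path is theirs.

**Lemma 3.3.** Let Assumption 1A hold. No run of (1) with refined WWP steps satisfies $\inf r_k>0$, condition (9) and Property (\*\*) together.

**Proof.** Suppose that all three hold. Put $\xi_k=|\beta_k|\varphi_k/\varphi_{k-1}$ and $U_k=\varphi_k\|d_k\|$, so that $U_k\le\xi_kU_{k-1}+C$. By uniform continuity of $g$, there are $b>1$, $\lambda>0$ and $\theta_1\in(0,1)$ such that, for large $k$,

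$$\xi_k\le b,\qquad\text{and}\qquad\xi_k\le\theta_1\ \text{ if }\ \|s_{k-1}\|\le\lambda.$$

Choose integers $J\ge2\operatorname{diam}\Phi/\lambda$ and $N>J$ with $b^J\theta_1^{N-J}\le1/2$. Choose $\eta>0$ such that $|\beta_j|\le\eta$ implies $\xi_j\le b^{-N}/2$. We show that

$$\xi_{k+1}\cdots\xi_{k+N}\le1/2\quad\text{for all large }k.\tag{17}$$

By (9), we may assume that $\beta_j\ge-\eta$ for all $j>k$. If $\beta_j\le\eta$ for some $j\in(k,k+N]$, then (17) is immediate.

Otherwise all these $\beta_j$ are positive. With $u_j=d_j/\|d_j\|$, inequality (10) gives $\|u_j-u_{j-1}\|\le2\|g_j\|/\|d_j\|$. This bound tends to zero by Lemma 3.1. For large $k$ we therefore have $u_j^Tu_k\ge1/2$ for $k\le j\le k+N$, and

$$\tfrac12\sum_{j=k}^{k+N-1}\|s_j\|\le u_k^T(x_{k+N}-x_k)\le\operatorname{diam}\Phi.$$

At most $J$ of these steps are longer than $\lambda$, and (17) follows.

Consequently $U_{k+N}\le U_k/2+C$ for large $k$. Thus $d_k$ is bounded, contrary to Lemma 3.1. ∎

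**Theorem 3.4.** Let Assumption 1A hold, and let the steps be refined WWP steps. Consider either

- AZHS with Assumption 1B and $\sigma<1/2$, or
- DL+ with sufficient descent, any $t_k\ge0$ and any $\sigma<1$.

If (8) and (9) hold, then $\liminf\|g_k\|=0$. In particular, this conclusion holds for Algorithm 1 on every function that satisfies Assumption 1.

**Proof.** Suppose that the run stalls. Then $\inf r_k>0$, by Theorem 3.1 or by sufficient descent. Hence $\varepsilon_k\le C\|y_{k-1}\|$.

For DL+, (8) and (9) give $\limsup\pi_k<1-\sigma$. By (11), $|\beta_k|\le(\pi_k+\varepsilon_k)/(1-\sigma)$. So Property (\*\*) holds with $\varphi_k=1$.

For AZHS, choose $q\in[\sigma/(1-\sigma),1)$ such that $-p_k\le q(1-\sigma)$ for large $k$. Since also $-p_k\le\sigma\mu_k$, we get $-p_k\le q(1-\sigma)\nu_k$. By (9) and $\nu_k\ge\nu$, the same bound eventually holds for $-\beta_k$, and hence for $\pi_k$. Lemma 3.2 with $\phi=1-\sigma$ now gives Property (\*\*). The weights are bounded because $\inf r_k>0$.

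In both cases we contradict Lemma 3.3. ∎

**Remark 3.1.** The proofs use (8), (9) and (14) only on a stalled run, after $\inf r_k>0$ has been established. When verifying these conditions, one may therefore assume that $\inf r_k>0$, $\|d_k\|\to\infty$ and $\alpha_k\to0$. In Theorem 3.2 one may also assume that $y_k\to0$.

## 4- Counterexamples and discussion

The first counterexample takes a fixed fraction of the exact step at every iteration.

**Theorem 4.1.** Let $0<\delta<\sigma<1/2$ and $f(x)=\frac12x^TAx$. Assume that $A$ is symmetric positive definite, has least eigenvalue $m$, and is not a multiple of the identity. Consider either AZHS, with $\tau:=1/m$, or DL+ with $t_k=\tau/\alpha_{k-1}$. Suppose that $\tau\sigma>1-\sigma$.

Then there are $\ell\in(0,\sigma)$ and a nonempty open set of starting points for which the steps

$$\alpha_k=(1-\ell)\,r_k/d_k^TAd_k\tag{18}$$

satisfy SWP and $x_k$ converges to a nonstationary point. Along these runs, $r_k\ge G_k$, $\beta_k>1$ and $|p_k|\le\tau\sigma$.

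**Proof.** Note that $\tau>1$. Let $\ell$ lie in the nonempty interval $I=(1/(1+\tau),\sigma)$, and let $x_1\ne0$. The steps (18) give $l_{k+1}=-\ell$ and $f(x_k)-f(x_{k+1})=\frac{1+\ell}2\alpha_kr_k$, so they satisfy SWP. By (5) and (6),

$$\beta_k\ge\frac{\tau_k\ell}{1-\ell}>0,\qquad r_k=G_k+\ell\beta_kr_{k-1}\ge G_k.\tag{19}$$

Since $g_{k+1}^Td_k\neq0$, the run is infinite. Each of its terms depends continuously on $x_1$. Also $\tau_k\le\tau$, so $|p_k|\le\tau\sigma$.

*Step 1: a scalar recursion.* Put $\Pi_1=1$, $\Pi_k=\beta_2\cdots\beta_k$ and $P_k=\sum_{j\le k}g_j/\Pi_j$. Then $d_k=-\Pi_kP_k$. Let $e$ and $e'$ be unit eigenvectors of $A$ for $m$ and for some $\lambda>m$. Summing the steps gives $e'^Tx_k=X_k\,e'^Tx_1$, where

$$X_k=1-\lambda\sum_{1\le j\le i<k}\kappa_{ij}X_j,\qquad\kappa_{ij}=\alpha_i\Pi_i/\Pi_j.\tag{20}$$

For any absolutely summable array $\kappa_{ij}$, the discrete Gronwall inequality gives $|X_k|\le\exp(\lambda\sum|\kappa_{ij}|)$. Hence $X_k$ converges to

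$$X_\infty=1-\lambda\sum_jK_jX_j,\qquad K_j=\sum_{i\ge j}\kappa_{ij}.$$

The convergence is uniform over arrays that have a common summable majorant.

*Step 2: the choice of $\ell$.* Start at $x_1=e$. Then $x_k=\ell^{k-1}e$, $\tau_k=\tau$ and $a_k=0$. Thus $\beta_k=b:=\tau\ell/(1-\ell)>1$. With $\varrho=\ell/b=(1-\ell)/\tau$, we find

$$P_i=m\frac{1-\varrho^i}{1-\varrho}\,e,\qquad\kappa_{ij}=\frac{(1-\ell)(1-\varrho)}{m(1-\varrho^i)}\,\ell^{\,i-j}\varrho^{\,j-1}.\tag{21}$$

These $\kappa_{ij}$ are holomorphic in $\ell$ on the convex domain $\{\ell\in\mathbb C:|\ell|<1,\ |1-\ell|<\tau\}$, which contains $(0,1)$. They have a summable majorant on each compact subset. So (20) and (21) define a holomorphic function $X_\infty(\ell)$ on this domain.

For real $\ell\in(0,1)$ we have $(1-\varrho)\varrho^{j-1}/m\le K_j\le\varrho^{j-1}/m$. As $\ell\uparrow1$, it follows that $K_1\to1/m$ and $\sum_{j\ge2}K_j\to0$, while the $X_j$ stay uniformly bounded. Hence $X_\infty(\ell)\to1-\lambda/m\ne0$. The zeros of $X_\infty$ are therefore isolated. Fix $\ell\in I$ with $X_\infty(\ell)\ne0$.

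*Step 3: perturbing the starting point.* Fix $b'\in(1,b)$, and let $S=\{ze:m\le z\le m/(1-\varrho)\}$. Choose $\eta\in(0,m/2)$ such that $\operatorname{dist}(P_{k-1},S)\le\eta$ implies $\beta_k\ge b'$. This is possible by (19), because $\tau_k$ equals either $\tau$ or $\|P_{k-1}\|/\|AP_{k-1}\|$.

For $\|x_1-e\|<1/2$, monotonicity of $f$ gives a uniform bound $\|g_k\|\le\Gamma$. Choose $N$ with $\Gamma\sum_{j>N}(b')^{1-j}\le\eta/2$. By continuity, $e$ has a neighbourhood $\mathcal U$ in this ball on which $P_1,\dots,P_N$ lie within $\eta/2$ of $S$.

Let $x_1\in\mathcal U$ and $k>N$, and suppose that $P_1,\dots,P_{k-1}$ lie within $\eta$ of $S$. Then $\Pi_j\ge(b')^{j-1}$ for $j\le k$, so $\|P_k-P_N\|\le\eta/2$. By induction, every $P_k$ lies within $\eta$ of $S$, and every $\beta_k$ is at least $b'$.

Put $\vartheta=\max\{\ell,1/b'\}<1$. By (19),

$$r_i/\Pi_i=\sum_{j\le i}\ell^{\,i-j}G_j/\Pi_j\le\Gamma^2i\,\vartheta^{i-1}.$$

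Since $P_i^TAP_i\ge m^3/4$, we obtain a summable majorant valid throughout $\mathcal U$:

$$0<\kappa_{ij}=\frac{(1-\ell)\,r_i/\Pi_i}{\Pi_j\,P_i^TAP_i}\le\frac{4\Gamma^2}{m^3}\,i\,\vartheta^{i-1}(b')^{1-j}.$$

Thus $X_\infty$ is continuous in $x_1$. After shrinking $\mathcal U$, it is nonzero there. Moreover $\|s_i\|=\kappa_{i1}\|P_i\|$ is summable, so $x_k$ has a limit $x_\infty$. For $x_1\in\mathcal U$ with $e'^Tx_1\ne0$, we get $e'^Tx_\infty=X_\infty e'^Tx_1\ne0$. ∎

For example, the experiments in [1] use $\sigma=0.1$ and $\delta=0.01$. Theorem 4.1 then applies to $A=\operatorname{diag}(0.1,\,2)$, whose least Lipschitz constant is $2>1$. The convergence assertions of [1, Theorems 3.3 and 3.6] fail for this function. Letting $\tau\sigma$ decrease to $1-\sigma$ shows that the constant $1-\sigma$ in (8) and (14) cannot be increased.

Theorems 3.3 and 4.1 also decide the question for each individual positive definite quadratic. AZHS converges for all starting points and all SWP steps if and only if $\lambda_{\min}(A)\ge\sigma/(1-\sigma)$ or $A$ is a multiple of the identity. In the latter case the iterates stay on a line through the minimizer, so $\|g_{k+1}\|\le\sigma\|g_k\|$.

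The second counterexample shows that no upper bound on $\mu_k$ restores convergence for non-convex functions. As in [3, 5, 13], we prescribe the orbit first and then interpolate. The new feature is that the Dai–Liao term itself reverses the direction.

**Theorem 4.2.** Consider AZHS, or DL+ with a rule that computes $t_k\geq0$ from the iterates, gradients, directions and step lengths. Suppose that there are $c,\bar\alpha>0$ such that

$$\tau_k\ge c\min\Big\{1,\ \mu_k,\ \frac{\|y_{k-1}\|^2}{d_{k-1}^Ty_{k-1}}\Big\}\quad\text{whenever }\alpha_{k-1}\le\bar\alpha.\tag{22}$$

This always holds for AZHS. Let $0<\delta<\sigma<1$ and $\mu_*>0$. Then there are a function $f\in C^\infty(\mathbb R^2)$, equal to $\|x\|^2$ outside a ball, and a run with SWP steps along which

$$\|g_k\|\ge1,\qquad r_k\ge G_k,\qquad p_k\ge0,\qquad\mu_k\le2\mu_*.$$

**Proof.** Let $\ell=\min\{\sigma,1/4\}$. Take $R$ sufficiently large in terms of $\ell,c,\bar\alpha,\mu_*$, and put $\Lambda=\mu_*R$.

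*Step 1: the orbit.* Let $\zeta_1,\zeta_2,\dots$ repeat the pattern $0,1,2,1$. Put

$$z_k=\Lambda\Big(\zeta_k+\frac1{4k}\Big),\qquad(\gamma_k,\ell_k)=\begin{cases}(1,\ell),&k\text{ odd},\\(R,0),&k\text{ even}.\end{cases}$$

Write $W_k=\|d_k\|/r_k$, $u_k=d_k/\|d_k\|$ and $v_k=\operatorname{sign}(z_{k+1}-z_k)\,u_k$. These signs repeat the pattern $+,+,-,-$. Let $w_k$ be $v_k$ rotated anticlockwise through a right angle.

Start with $x_1=(z_1,0)$ and $g_1=-e_1$, where $e_1=(1,0)$. Then $v_1=e_1$ and $W_1=1$. For $k\ge2$, let $x_k$ be the point with first coordinate $z_k$ on the ray from $x_{k-1}$ along $d_{k-1}$. Prescribe

$$g_k=\frac{\ell_k}{W_{k-1}}u_{k-1}+\Big(\gamma_k^2-\frac{\ell_k^2}{W_{k-1}^2}\Big)^{1/2}w_{k-1},\tag{23}$$

so that $\|g_k\|=\gamma_k$ and $l_k=\ell_k$. The method then determines $d_k$. We prove by induction that this is well defined, that $r_k\ge G_k$, and that

$$W_k\ge\tfrac34W_{k-1}\ \ (k\text{ even}),\qquad W_k\ge2W_{k-1}\ \ (k\text{ odd}),\qquad\|v_k-v_{k-1}\|\le\frac2{RW_k}.\tag{24}$$

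If (24) holds below $k$, then for $j<k$,

$$W_j\ge\tfrac34(3/2)^{\lfloor(j-1)/2\rfloor},\qquad\|v_j-e_1\|\le16/R\le1/2.\tag{25}$$

Hence (23) is defined, and $e_1^Tv_{k-1}\ge7/8$. So $x_k$ exists and $\frac78\Lambda\le\|s_{k-1}\|\le\frac97\Lambda$. Since $R-1\le\|y_{k-1}\|\le R+1$, we get $\mu_*/2\le\mu_k\le2\mu_*$.

**Case 1:** $k$ is even. Then $l_k=0$ and $r_k=R^2$. Since $|g_k^Tg_{k-1}|\le R$, we have $a_k\ge\frac34R^2$ and $\beta_k=a_k/r_{k-1}>0$. By (7), $\|d_k\|\ge a_kW_{k-1}$. By (10), $\|u_k-u_{k-1}\|\le2R/\|d_k\|$. These two bounds give (24).

**Case 2:** $k$ is odd. Then $r_{k-1}=R^2$ and $g_{k-1}=Rw_{k-2}$. By (23)–(25),

$$g_k^Tg_{k-1}\ge R\Big(\sqrt{8/9}-\frac8{3R}\Big)\ge\frac R2,$$

so $a_k=0$. Moreover,

$$\alpha_{k-1}=\frac{\|s_{k-1}\|}{R^2W_{k-1}}\le\frac{2\mu_*}R\le\bar\alpha,\qquad\frac{\|y_{k-1}\|^2}{d_{k-1}^Ty_{k-1}}\ge\frac{(R-1)^2}{(1+\ell)R^2}\ge\frac12.$$

Thus (22) gives $\tau_k\ge\frac c2\min\{1,\mu_*\}$. The number $b=-\beta_kR^2=\tau_k\ell R^2/(1+\ell)$ therefore satisfies $\ell b\ge R$ and $b\ge4$. By (6) and (7),

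$$r_k=1+\ell b\ge R,\qquad W_k\ge\frac b{1+\ell b}W_{k-1}\ge2W_{k-1}.$$

Since $\beta_k<0$, inequality (10) gives $\|u_k+u_{k-1}\|\le2/(r_kW_k)\le2/(RW_k)$. This completes the induction.

*Step 2: the function.* Put $\vartheta=\sqrt{2/3}$. By (23)–(25), there is a unit vector $w$, not parallel to $e_1$, such that

$$w_k=w+O(\vartheta^k),\qquad g_k=\gamma_kw+O(\vartheta^k).$$

Since $w_k^Ts_k=0$ and $s_k$ is bounded, $w^Tx_k=c_*+O(\vartheta^k)$ for some $c_*$. In particular, the orbit is bounded. Prescribe the values

$$f_k=\sum_{j\ge k}\alpha_jr_j=\sum_{j\ge k}\|s_j\|/W_j=O(\vartheta^k).$$

They satisfy (2), because $f_k-f_{k+1}=\alpha_kr_k$.

Choose $h\in C^\infty(\mathbb R)$ equal to $1$ near $[0,\Lambda/4]\cup[2\Lambda,9\Lambda/4]$ and equal to $R$ near $[\Lambda,5\Lambda/4]$. Put $F(x)=h(e_1^Tx)(w^Tx-c_*)$. Then $f_k-F(x_k)$ and $g_k-\nabla F(x_k)$ are both $O(\vartheta^k)$.

Let $\chi\in C_c^\infty(-1,1)$ equal $1$ near zero, and define

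$$\tilde f(x)=F(x)+\sum_{k\ge1}\chi\Big(\frac{8k^2(e_1^Tx-z_k)}{\Lambda}\Big)\Big[f_k-F(x_k)+\big(g_k-\nabla F(x_k)\big)^T(x-x_k)\Big].$$

On bounded sets, the derivatives of order $i$ of the $k$th term are $O(k^{2i}\vartheta^k)$. Hence $\tilde f\in C^\infty$. For $j\ne k$ we have $|z_j-z_k|\ge\Lambda/(8k^2)$, so the $k$th term vanishes near $x_j$. Thus $\tilde f(x_k)=f_k$ and $\nabla\tilde f(x_k)=g_k$.

Finally, take $f=\omega\tilde f+(1-\omega)\|x\|^2$, where $\omega\in C_c^\infty(\mathbb R^2)$ equals $1$ on an open ball containing the orbit. The orbit is a run of the method on $f$. Its steps satisfy SWP, because (2) holds and $0\le l_k\le\sigma$. ∎

For AZHS, this run satisfies (8) and $\beta_k\ge-2\mu_*\sigma$, where $\mu_*$ is arbitrary. For DL+ with $t_k=c/\alpha_{k-1}$, it satisfies (8) and $\beta_k\ge-c\sigma$, where $c$ is arbitrary. So zero cannot be replaced by any negative constant in (9).

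The construction also covers the three-branch variant used for the experiments in [1, Section 4]. Its first branch is active at even $k$, with numerator at least $R^2-R$, and its third branch is active at odd $k$.

Both theorems exhibit admissible SWP steps. They do not say that a particular line-search code will select those steps.

## 5- Application to the choice of the Dai–Liao parameter

**Corollary 5.1.** Let $0<\delta<\sigma<1$ and $T:(0,\infty)\to[0,\infty)$.

(i) Suppose that $0\le t_k\le T(\alpha_{k-1})+C/\|s_{k-1}\|$, where $\alpha T(\alpha)\to0$ as $\alpha\to0$. Then DL+ with WWP steps and sufficient descent gives $\liminf\|g_k\|=0$ under Assumption 1A alone.

(ii) Suppose that $t_k=T(\alpha_{k-1})$ with $\liminf_{\alpha\to0}\alpha T(\alpha)>0$. Alternatively, suppose that $t_k$ is computed from the data listed in Theorem 4.2 and satisfies $t_k\ge c\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$ with $c>0$. Then DL+ can stall, with SWP steps and sufficient descent, on a $C^\infty$ function that satisfies Assumption 1.

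(iii) Let $f$ be convex and satisfy Assumption 1A. Suppose that

$$0\le t_k\le\frac{\tau}{\alpha_{k-1}}+C\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}+C,\qquad 0\le\tau<\frac{1-\sigma}\sigma.$$

Then DL and DL+, with SWP steps and descent directions, give $f(x_k)\to\min f$ and $g_k\to0$. For DL+ and $\sigma<1/2$, this fails for every $\tau>(1-\sigma)/\sigma$.

**Proof.** We use Remark 3.1. In (i), a stalled run has

$$\tau_k\le\alpha_{k-1}T(\alpha_{k-1})+C/\|d_{k-1}\|\to0.$$

Since $p_k\ge-\sigma\tau_k$ and $\beta_k\ge-\tau_k$, conditions (8) and (9) hold, and Theorem 3.4 applies.

In (ii), both kinds of rule satisfy (22), so Theorem 4.2 applies.

In (iii), a stalled run has

$$\tau_k\le\tau+\frac{C\|y_{k-1}\|^2}{(1-\sigma)r_{k-1}}+C\alpha_{k-1}=\tau+o(1).$$

Hence (14) holds, and Theorem 3.2 applies. The last assertion is Theorem 4.1. ∎

In particular, for $c>0$, the convergence theorem for DL+ with $t_k=c\,\alpha_{k-1}^{-\rho}$ holds on general functions if and only if $\rho<1$. Dai and Liao proved the case $\rho=0$, under stronger hypotheses. Part (i) also covers $t_k=\|y_{k-1}\|/\|s_{k-1}\|$ without a Lipschitz gradient.

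Part (ii) includes the rules $t_k\ge c\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$ with $c>1/4$, which are the standard way to guarantee sufficient descent [9]. It does not conflict with [11, 12], where the whole of $\beta_k$ is truncated. It shows that truncating only the Hestenes–Stiefel part would not suffice.

## 6- Conclusions

The strong Wolfe conditions with $\sigma<1/2$ do not guarantee convergence of AZHS. For uniformly convex functions, the exact requirement is $m\ge\sigma/(1-\sigma)$. For general functions, conditions (8) and (9) give convergence with optimal constants, and Algorithm 1 enforces them without changing the formula. The same analysis identifies $1/\alpha_{k-1}$ as the critical order of growth for the Dai–Liao parameter. One boundary case remains undecided here: whether (8) can be replaced by $p_k\ge-(1-\sigma)$ for all $k$.
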